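# On the cost of verifying the γ-conditions for Newton's method with polynomial operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's α-theory, Wang's γ-condition and its refinement by a center γ₀-condition all require an upper bound for a constant γ. We study how accurate an efficiently computed bound can be for polynomial operators on Euclidean $\mathbb C^n$. For operators given by arithmetic formulas of unrestricted degree, the best factor is $\sqrt n$ up to logarithms, assuming the randomized exponential time hypothesis. Sampling the center condition achieves $O(\sqrt{n/\log n})$ in polynomial time, and under that hypothesis no polynomial-time algorithm achieves $\sqrt n/(\log n)^9$. The same barrier applies to the radii of uniqueness and convergence balls. For operators of degree at most $n$ that are accessible only through evaluations, we prove unconditionally that a factor $K\ge6$ costs $\exp(\Theta(n/K^2))$ evaluations, up to factors polynomial in $n$. A numerical example is included.

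**Mathematics Subject Classification (2020):** 65H10, 47J25, 65Y20, 68Q17.

**Keywords:** Newton's method, Smale's α-theory, center γ₀-condition, semi-local convergence, hardness of approximation.

## 1. Introduction

Throughout, $\mathbb C^n$ carries the Euclidean norm, multilinear maps carry the induced norms, and $U(x,r)$ is the open ball with center $x$ and radius $r$. Let $F:\mathbb C^n\to\mathbb C^n$ be a polynomial operator, and let $F'(x_0)$ be invertible. Newton's method for the equation $F(x)=0$ is

$$x_{j+1}=x_j-F'(x_j)^{-1}F(x_j),\qquad j=0,1,2,\dots \tag{1.1}$$

Smale [21] showed that its convergence can be guaranteed from the numbers

$$\beta=\|F'(x_0)^{-1}F(x_0)\|,\qquad \gamma=\sup_{k\ge2}\Big\|\frac{F'(x_0)^{-1}F^{(k)}(x_0)}{k!}\Big\|^{1/(k-1)},\qquad \alpha=\beta\gamma . \tag{1.2}$$

The sharp semi-local statement is due to Wang and Han.

**Theorem 1.1.** ([23]; see also [17, 22]) *Suppose that $\gamma>0$ and $\alpha\le3-2\sqrt2$. Then the sequence (1.1) is well defined, converges to a zero of $F$, and satisfies*

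$$\gamma\|x_j-x_0\|\le\tfrac14\Big(1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}\Big).$$

*If $\alpha\le(13-3\sqrt{17})/4=0.157\ldots$, then also $\|x_{j+1}-x_j\|\le2^{1-2^j}\beta$.*

There is a local counterpart. If $F(x_0)=0$, then Newton's method converges to $x_0$ from every point of $U(x_0,1/(6\gamma))$, so this ball contains no other zero [8, Chapter 8].

Later work replaced $\gamma$ by smaller constants. Wang [22] used the condition

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma_W}{(1-\gamma_W\|x-x_0\|)^3}\quad\text{whenever }\gamma_W\|x-x_0\|<1. \tag{1.3}$$

Argyros and Khattri [2] obtained tighter error bounds by adding the center condition

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1\quad\text{whenever }\gamma_0\|x-x_0\|<1. \tag{1.4}$$

We write $\gamma_W$ and $\gamma_0$ for the least admissible constants. A main point of [2] is that the improvement comes at no additional computational cost. This raises the question of what the cost is: how well can any of these constants be bounded by an efficient algorithm?

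The constant $\gamma$ is regarded as hard to evaluate, and it is usually replaced by a bound in terms of a condition number [8, 12, 18]. Bürgisser, Cucker and Lairez [10] estimate a Frobenius-norm variant from random evaluations, losing a factor polynomial in the dimension and the degree. Exact computation involves the spectral norm of a tensor, which is NP-hard [13]. For approximating the maximum of a form on the sphere, the known algorithms lose a power of $n$ per degree [7]. The worst-case hardness results known to us exclude only constant or subpolynomial factors per degree [5, 11].

We close this gap, up to logarithms, in two models.

* If $F$ has degree at most $n$ and is accessible through evaluations of $F$ and $F'$, then a bound within a factor $K\ge6$ costs $\exp(\Theta(n/K^2))$ evaluations, up to factors polynomial in $n$ (Theorems 2.4 and 2.5). The algorithm that attains this samples the left side of (1.4) along random lines.
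* If $F$ is given by arithmetic formulas, the same algorithm achieves the factor $O(\sqrt{n/\log n})$ in polynomial time. Our main result, Theorem 3.4, shows that under the randomized exponential time hypothesis no polynomial-time algorithm achieves $\sqrt n/(\log n)^9$. The barrier also applies to every procedure that outputs a ball of uniqueness or of convergence, whatever conditions it is based on.

The hard operators in Theorem 3.4 have degree at most $n(\log n)^{10}$ and formulas of length quasi-polynomial in $n$. We claim no lower bound for operators of fixed degree.

Section 2 treats evaluations, Section 3 treats formulas, and Section 4 gives a numerical example.

## 2. Estimating the γ-constants from evaluations

We begin with some auxiliary results. For a form $f$, that is, a homogeneous polynomial, put $\|f\|=\max_{\|x\|=1}|f(x)|$. We use Banach's theorem [4]: a symmetric multilinear map $A$ on a Euclidean space satisfies $\|A\|=\max_{\|x\|=1}\|A(x,\dots,x)\|$.

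If $F$ has degree at most $d$, where $d\ge2$, write

$$F'(x_0)^{-1}\big(F'(x_0+\zeta\xi)-F'(x_0)\big)=\sum_{k=1}^{d-1}(k+1)B_k(\xi)\zeta^k,\qquad g(\xi)=\max_k\|B_k(\xi)\|^{1/k}. \tag{2.1}$$

The matrix $B_k(\xi)$ is the $(k+1)$-linear map in (1.2) with $k$ of its arguments equal to $\xi$. Banach's theorem therefore gives

$$\gamma=\max_{\|\xi\|=1}g(\xi). \tag{2.2}$$

**Lemma 2.1.** *We have $\gamma_0\le\gamma_W\le\gamma\le(2+\sqrt2)\gamma_0$.*

*Proof.* Taylor expansion of $F''$ gives (1.3) with the constant $\gamma$. Integration of (1.3) along a segment gives (1.4) with the constant $\gamma_W$.

If $\gamma_0=0$, then $F$ is affine and $\gamma=0$. Otherwise the right side of (1.4) equals $1$ at the radius $r=1/((2+\sqrt2)\gamma_0)$. Cauchy's inequality in (2.1) gives $\|B_k(\xi)\|\le r^{-k}$ for unit $\xi$, so $\gamma\le1/r$. □

**Definition 2.2.** A *$K$-estimate* of a number $c\ge0$ is a number $\Gamma$ with $c\le\Gamma\le Kc$. An *evaluation* of $F$ returns the exact pair $(F(x),F'(x))$ at a chosen point $x$.

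By Lemma 2.1, a $K$-estimate of one of $\gamma,\gamma_W,\gamma_0$ yields a $(2+\sqrt2)K$-estimate of each of the others. It is thus enough to study $\gamma$. All our lower bounds use the following operators.

**Lemma 2.3.** *Let $f$ be a form of degree $D\ge1$, and let*

$$F_f(x)=(1-f(x))\,x,\qquad x_0=0 .$$

*Then $F_f(0)=0$, $F_f'(0)=I$ and $\gamma=\|f\|^{1/D}$. If $f\ne0$, then $F_f$ has another zero at distance $1/\gamma$ from $0$.*

*Proof.* The only nonlinear term is $-f(x)x$. It has degree $D+1$, and its norm is $\|f\|$ by Banach's theorem. Take a unit vector $v$ with $|f(v)|=\|f\|$ and a number $\zeta$ with $\zeta^Df(v)=1$. Then $\zeta v$ is the required zero. □

**Theorem 2.4.** *Let $F$ have degree at most $d$, and let $K\ge6$ and $0<\delta<1$. Choose*

$$J=\big\lceil 2e^{32n/K^2}\log(1/\delta)\big\rceil$$

*independent uniformly distributed unit vectors $\xi_j$, and put $\Gamma=K\max_jg(\xi_j)$. Then $\Gamma\le K\gamma$ always, and $\Gamma\ge\gamma$ with probability at least $1-\delta$. The computation uses at most $dJ$ evaluations.*

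*Proof.* Interpolation in (2.1) gives $g(\xi)$ from $F'(x_0)$ and $d-1$ further evaluations. The upper bound follows from (2.2).

For the lower bound, assume $\gamma>0$. Choose $k$ and unit vectors $v,a,b$ such that the form $p(x)=\langle B_k(x)a,b\rangle$ satisfies $|p(v)|=\gamma^k$. A random unit vector has the same law as $\xi=cv+\zeta w$, where $w\perp v$ and $\zeta$ is uniform on the unit circle and independent of $(c,w)$. For fixed $c\neq0$ and $w$, factor

$$p(cv+\zeta w)=c^kp(v)\prod_i(1-z_i\zeta),$$

with at most $k$ nonzero numbers $z_i$.

We have $|1-z_i\zeta|\ge|\sin\arg(z_i\zeta)|$, and the nonnegative function $-\log|\sin\varphi|$ has mean $\log2$. By Markov's inequality, the product has modulus at least $4^{-k}$ with probability at least $1/2$. In that case $g(\xi)\ge|c|\gamma/4$. Moreover,

$$\Pr(|c|\ge4/K)=(1-16/K^2)^{n-1}\ge e^{-32n/K^2}.$$

Thus each direction satisfies $Kg(\xi_j)\ge\gamma$ with probability at least $\frac12e^{-32n/K^2}$. All $J$ directions fail with probability at most $\delta$. □

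The exponential dependence on $n/K^2$ is necessary. To show this we hide a power of a linear form in Gaussian noise, as in the spiked tensor model [19].

**Theorem 2.5.** *Let $n\ge64$ and $K\ge2$. Suppose that an adaptive randomized algorithm uses at most $Q$ evaluations and, for every $F$ of degree at most $n$ with $F(0)=0$ and $F'(0)=I$, returns a $K$-estimate of $\gamma$ at $0$ with probability at least $2/3$. Then*

$$Q\ge\frac{2^{n/(8K^2)}}{64\,n}.$$

*Proof.* Put $k=\lfloor n/(8K^2)\rfloor$. Since $Q\ge1$, we may assume $2^k\ge n$. The space of forms of degree $k$ has dimension

$$M=\binom{n+k-1}{k}\ge(n/k)^k\ge(8K^2)^k .$$

Equip it with the Bombieri–Weyl inner product [8]. For a unit vector $v$, the form $\kappa_v(x)=\langle x,v\rangle^k$ has length one and $f(v)=\langle f,\kappa_v\rangle$. If $p$ has length one, the mean of $|p(v)|^2$ over the unit sphere is $1/M$.

Let $G$ be a standard complex Gaussian element of this space. The unit sphere has a $1/(2k)$-net with at most $(1+4k)^{2n}$ points. By Banach's theorem, $G$ is $k\|G\|$-Lipschitz on the unit ball, so $\|G\|$ is at most twice the maximum of $|G|$ on the net. Since $\Pr(|G(v)|>t)=e^{-t^2}$, with probability at least $0.95$ we have

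$$\|G\|\le2\sqrt{2n\log(1+4k)+3}\le n\le2^k. \tag{2.3}$$

Put $\mu=2(2K)^k$. Under (2.3), Lemma 2.3 gives $\gamma\le2$ for $F_G$ and $\gamma>2K$ for $F_{G+\mu\kappa_v}$. The output of the algorithm is therefore at most $2K$ with probability above $5/8$ on the first input, and with probability below $3/8$ on the second.

An evaluation of $F_f$ at $x$ is determined by $\nabla f(x)$, hence by $n$ linear functionals of $f$. Put $T=nQ$. If $T\ge M$, there is nothing to prove. Otherwise, by Gram–Schmidt orthogonalization and by adding redundant queries, we may suppose that the algorithm receives $\langle f,p_1\rangle,\dots,\langle f,p_T\rangle$. Here the $p_j$ are orthonormal, and each depends only on the earlier answers and the internal randomness.

Let $P_0$ and $P_v$ be the joint laws of this randomness and the answers for $f=G$ and $f=G+\mu\kappa_v$. Their total variation distance exceeds $1/4$. Given the past, the $j$th answer is a complex Gaussian of variance one. Its mean is $0$ under $P_0$ and has modulus $\mu|p_j(v)|$ under $P_v$. Pinsker's inequality and the chain rule for relative entropy give

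$$\frac18\le \mathrm{KL}(P_0\,\|\,P_v)=\mu^2\,\mathbb E_{P_0}\sum_{j=1}^T|p_j(v)|^2 .$$

Averaging over $v$, we obtain $1/8\le\mu^2T/M\le4T/2^k$. Hence $Q\ge2^k/(32n)$, which implies the assertion. □

## 3. Estimating the γ-constants from formulas

Theorem 2.5 does not apply to an algorithm that can inspect the equations. We now let the input consist of $x_0\in\mathbb Q(i)^n$ and *formulas* for the components of $F$. These are expressions built from the variables and constants in $\mathbb Q(i)$ by additions and multiplications. Running time is measured against the bit length of the input.

We use the *randomized exponential time hypothesis* (rETH): for some $c>0$, no randomized algorithm with bounded error decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{cN})$. By the sparsification lemma [14], this is equivalent to the version that counts variables.

Replacing each variable by copies linked in a cycle of implications multiplies $N$ by at most four. We may therefore fix a CNF formula $\Phi$ with $N$ clauses, at most three literals per clause, and at most three occurrences per variable. We assume throughout that $N$ is large. Choose a prime $q\in[N,2N]$, let $\mathbb F$ be the field with $q$ elements, and put

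$$h=\lceil3N^{1/3}\rceil,\qquad \ell=2\lceil5(3h+1)^2\log_2q\rceil=O(N^{2/3}\log N).$$

Our aim is a form $f$ that is a product of many local tests of $\Phi$. A satisfying assignment will make all the factors large at one point. If $\Phi$ is unsatisfiable, every point will select only a short list of local assignments, and no short list will pass more than a small fraction of the tests.

The first lemma constructs the local assignments. Its part (c) is the observation of Raz and Safra on planes in three-space [20], in the axis-parallel form used in [6].

**Lemma 3.1.** *In time $2^{O(\ell)}$ one can construct a set $V$ with $|V|<2^\ell$, a map $\pi:V\to\mathbb F$, and a reflexive symmetric relation on $V$, called compatibility, with the following properties. A clique means a set of pairwise compatible elements.*

*(a) If $\Phi$ is satisfiable, some clique contains exactly one element over each $t\in\mathbb F$.*

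*(b) If $\Phi$ is unsatisfiable, every clique has at most $10h$ elements.*

*(c) If $u,u'$ are incompatible, the elements compatible with both lie over at most $3h$ points of $\mathbb F$.*

*Proof.* Let $H=\{1,\dots,h\}\subset\mathbb F$. We first place the occurrences of variables at distinct points of $H^3$. Occurrences in the same clause will share the first coordinate (the row), and occurrences of the same variable will share the second (the column).

Distribute the clauses evenly among the rows. Then assign columns to the variables one at a time. Call a pair (row, column) crowded if it already holds at least $h-2$ occurrences. A row has at most $3\lceil N/h\rceil/(h-2)<h/3$ crowded pairs, and a variable meets at most three rows. So some column is uncrowded in all of these rows, and we choose it. In the end each pair holds at most $h$ occurrences, which we separate by the third coordinate.

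Attach an unknown $w(o)\in\mathbb F$ to each point $o\in H^3$. For each clause impose $\prod_o(w(o)-\epsilon_o)=0$, where $o$ runs over its occurrences and $\epsilon_o\in\{0,1\}$ is the value making the literal true. For each variable impose equality between its consecutive occurrences. This system is solvable exactly when $\Phi$ is satisfiable: given a solution, declare a variable true when its value is $1$.

Each row contains at most $h^2$ clause equations, and each column at most $h^2$ variable equations. Index both kinds by $\nu\in H^2$, padding with zero equations. Interpolation in the row or column number gives polynomials $R_\nu(t;\cdot)$ and $S_\nu(t;\cdot)$. They have degree less than $h$ in $t$ and degree at most three in $h^2$ further arguments, and the system reads

$$R_\nu\big(t;w(t,\cdot,\cdot)\big)=0,\qquad S_\nu\big(t;w(\cdot,t,\cdot)\big)=0\qquad(t\in H,\ \nu\in H^2). \tag{3.1}$$

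The dots range over $H$.

Let $Z(t)=\prod_{i\in H}(t-i)$. For $t\in\mathbb F$, let $X_t\subset\mathbb F^3$ be the union of the planes $x=t$, $y=t$ and $z=t$. Define $V$ as the set of pairs $u=(t,W)$, where $W=(w,a,b):X_t\to\mathbb F^3$ satisfies two requirements. On each of the three planes it is a polynomial of degree at most $3h$ in each variable, and for all $\nu\in H^2$,

$$R_\nu\big(t;w(t,\cdot,\cdot)\big)=Z(t)\,a(t,\nu_1,\nu_2),\qquad S_\nu\big(t;w(\cdot,t,\cdot)\big)=Z(t)\,b(\nu_1,t,\nu_2). \tag{3.2}$$

Put $\pi(u)=t$. Call $(t,W)$ and $(t',W')$ compatible if $W=W'$ on $X_t\cap X_{t'}$. We have $|V|\le q^{1+9(3h+1)^2}<2^\ell$, and all these objects can be found by enumeration.

(a) Extend a solution $w$ of (3.1) to a polynomial of degree less than $h$ in each variable. The left sides of (3.1) become polynomials in $t$ of degree less than $4h$ that are divisible by $Z$. Interpolating the quotients in $\nu$ gives polynomials $a,b$ on $\mathbb F^3$ that satisfy (3.2) for every $t$. The restrictions of $(w,a,b)$ to the sets $X_t$ form the required clique.

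(b) Distinct elements of a clique lie over distinct points. Suppose that $\{(t,W_t):t\in T\}$ is a clique with $|T|>10h$, and choose $T_0\subset T$ with $3h+1$ elements. Interpolation gives a polynomial map $W$ on $\mathbb F^3$, of degree at most $3h$ in each variable, that equals $W_t$ on the plane $x=t$ for each $t\in T_0$.

Let $t'\in T$. By compatibility, $W$ and $W_{t'}$ agree on $3h+1$ parallel lines of the plane $y=t'$, hence on that whole plane. The same argument with $x$ and $y$ exchanged now shows that $W=W_t$ on the plane $x=t$ for every $t\in T$.

Thus $W$ satisfies (3.2) for all $t\in T$. Both sides of each equation have degree less than $10h$ in $t$, so (3.2) holds identically. Taking $t\in H$ gives (3.1), and $\Phi$ is satisfiable.

(c) Let $u=(t,W)$ and $u'=(t',W')$ differ at a point of $X_t\cap X_{t'}$. This point lies on an axis-parallel line contained in a plane of $X_t$ and in a plane of $X_{t'}$. The two maps agree in at most $3h$ points of the line. The set $X_{t''}$ contains the point of the line whose running coordinate is $t''$. An element over $t''$ compatible with both $u$ and $u'$ forces agreement at that point. □

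The next lemma confines all cliques of a given list to a few small sets. Its proof follows the container method of Kleitman and Winston [16].

**Lemma 3.2.** *Suppose that $\Phi$ is unsatisfiable. Let $\Lambda\subset V$ have at most $L$ elements, where $L\ge1$, and put $r=1+\lfloor\log_{3/2}L\rfloor$. There is a family of at most $(L+1)^r$ subsets of $\mathbb F$, each of size at most $(3r+10)h$, such that for every clique $C\subset\Lambda$ some member of the family contains $\pi(C)$.*

*Proof.* Given $C$, start with $P=\Lambda$ and $E=\emptyset$. While $P\ne\emptyset$, apply the first of the following rules that is available.

1. If some set of at most $3h$ points of $\mathbb F$ carries at least a third of $P$, take the first such set in a fixed order. Add it to $E$, and delete from $P$ the elements over it.
2. If some $u\in C$ is incompatible with at least a third of $P$, record $u$, and delete from $P$ the elements incompatible with $u$.
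3. Let $C^*$ consist of all elements of $V$ that are incompatible with less than a third of $P$. Add $\pi(C^*)$ to $E$ and stop.

Rules 1 and 2 are used at most $r$ times in total. Rule 2 never deletes an element of $C$. Hence, if $P$ becomes empty, then $\pi(C)\subset E$.

If rule 3 is used, then $C\subset C^*$, so again $\pi(C)\subset E$. Any two elements of $C^*$ are both compatible with more than a third of $P$. Since rule 1 is unavailable, this part of $P$ lies over more than $3h$ points. By Lemma 3.1(c), the two elements are compatible. Thus $C^*$ is a clique, and $|C^*|\le10h$ by Lemma 3.1(b).

In both cases $|E|\le(3r+10)h$. Finally, $E$ is determined by the sequence of recorded elements, and there are at most $(L+1)^r$ such sequences. □

We can now construct the form. Subexponential reductions to dense constraint systems, and the sampling of such systems, appear in [1].

**Lemma 3.3.** *A randomized algorithm running in time $2^{o(N)}$ produces a formula for a form $f$ with integer coefficients, of degree $D$ in $n$ variables, where $\log n\ge N^{1/10}$ and $D=o(nN)$. With probability $1-o(1)$ the following assertions hold.*

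*(a) If $\Phi$ is satisfiable, then $f(x)^{1/D}\ge\frac14\sqrt{n/q}$ at some real unit vector $x$.*

*(b) If $\Phi$ is unsatisfiable, then $\|f\|^{1/D}\le32\sqrt{2\ell}$.*

*Proof.* Put

$$\lambda=\lceil N^{1/10}\rceil,\qquad s=\lambda^3,\qquad L=4^{\lambda+2},\qquad n=2\ell L,\qquad D=ns\ell .$$

Choose, independently and uniformly, vectors $v_u\in\{-1,1\}^n$ for $u\in V$ and tuples $t^{(1)},\dots,t^{(n)}\in\mathbb F^s$. Let $\mathcal A_j$ be the set of tuples $(u_1,\dots,u_s)$ of pairwise compatible elements with $\pi(u_i)=t^{(j)}_i$. Writing $v\cdot x=\sum_iv_ix_i$, define

$$f(x)=\prod_{j=1}^n\ \sum_{(u_1,\dots,u_s)\in\mathcal A_j}\ \prod_{i=1}^s(v_{u_i}\cdot x)^\ell . \tag{3.3}$$

Each sum has at most $2^{s\ell}$ terms, and $s\ell=O(N^{29/30}\log N)$. This gives the assertions on time and degree.

*Step 1: the vectors.* By Hoeffding's inequality,

$$|v_u\cdot v_{u'}|\le\frac n{2q}\quad\text{for all }u\ne u', \tag{3.4}$$

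except with probability at most $2^{2\ell+1}e^{-n/(8q^2)}=o(1)$.

For a unit vector $x\in\mathbb C^n$, define its list

$$\Lambda(x)=\{u\in V:\ |v_u\cdot x|>2^{-\lambda}\sqrt n\}.$$

We claim that, with probability $1-o(1)$,

$$|\Lambda(x)|<L\quad\text{for every unit vector }x. \tag{3.5}$$

Fix $L$ distinct elements $u$ and multipliers $\epsilon_u\in\{\pm1,\pm i\}$, and let $y=\sum\epsilon_uv_u$. The $2n$ real coordinates of $y$ are independent. Each is a sum $S$ of at most $L$ independent signs, so $\mathbb E\,e^{S^2/(4L)}\le\sqrt2$. Hence $\Pr(\|y\|^2\ge8Ln)\le2^ne^{-2n}$. There are at most $(4|V|)^L\le2^n$ choices of elements and multipliers. With probability at least $1-(4/e^2)^n$, all of them give $\|y\|^2<8Ln$.

Now suppose that $\Lambda(x)$ contains $L$ elements. For each of them choose $\epsilon_u$ with $\operatorname{Re}(\epsilon_uv_u\cdot x)\ge|v_u\cdot x|/\sqrt2$. Since $2^{-\lambda}=4/\sqrt L$, we get $\|y\|\ge|y\cdot x|>\sqrt{8Ln}$, a contradiction. This proves (3.5).

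*Step 2: the satisfiable case.* Let $\{u(t):t\in\mathbb F\}$ be the clique of Lemma 3.1(a), and put $z=\sum_tv_{u(t)}$. By (3.4),

$$v_{u(t)}\cdot z\ge n/2\quad(t\in\mathbb F),\qquad\|z\|^2\le4qn. \tag{3.6}$$

Since $\ell$ is even, every term in (3.3) is nonnegative at the real point $x=z/\|z\|$. Each sum contains the term given by the clique, and this term is at least $(\frac14\sqrt{n/q})^{s\ell}$. This proves (a).

*Step 3: the tuples.* From now on let $\Phi$ be unsatisfiable. Call $t\in\mathbb F^s$ *bad* for a list $\Lambda$ if there is a clique $C\subset\Lambda$ such that $t_i\in\pi(C)$ for at least $\lambda^2$ indices $i$. If $|\Lambda|\le L$, Lemma 3.2 bounds the probability that a uniform tuple is bad by

$$(L+1)^r\left(\frac{s(3r+10)h}{q}\right)^{\lambda^2}\le2^{-\lambda^2}.$$

Indeed, $r=O(\lambda)$, so the first factor is $2^{O(\lambda^2)}$, while the fraction is $O(N^{-4/15})$.

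For a fixed list, the probability that at least $n/\lambda$ of our $n$ tuples are bad is therefore at most $2^n2^{-\lambda n}$. There are at most $(|V|+1)^L\le2^n$ lists with at most $L$ elements. So with probability at least $1-2^{(2-\lambda)n}$, every such list has fewer than $n/\lambda$ bad tuples.

*Step 4: the unsatisfiable case.* Let $x\in\mathbb C^n$ be a unit vector. Since $|v_u\cdot x|\le\sqrt n$, every sum in (3.3) has modulus at most $(2\sqrt n)^{s\ell}$.

If $t^{(j)}$ is not bad for $\Lambda(x)$, then each member of $\mathcal A_j$ has fewer than $\lambda^2$ entries in $\Lambda(x)$. The modulus of the $j$th sum is then at most

$$(2\sqrt n)^{s\ell}\,2^{-\lambda(s-\lambda^2)\ell}=\big(2\sqrt n\cdot2^{-(\lambda-1)}\big)^{s\ell}.$$

By (3.5) and Step 3, this applies to at least $(1-1/\lambda)n$ of the sums. Consequently

$$|f(x)|^{1/D}\le2\sqrt n\cdot2^{-(\lambda-1)(1-1/\lambda)}\le8\cdot2^{-\lambda}\sqrt n=32\sqrt{2\ell}.$$

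This proves (b). □

We arrive at the main result.

**Theorem 3.4.** *Consider polynomial operators on $\mathbb C^n$, $n\geq2$, given by formulas, with $F'(x_0)$ invertible. By an algorithm we mean a randomized polynomial-time algorithm that succeeds with probability at least $2/3$ on each input. Put $K_n=\sqrt n/(\log n)^9$.*

*(a) Some algorithm returns an $O(\sqrt{n/\log n})$-estimate of each of $\gamma$, $\gamma_W$ and $\gamma_0$. The implied constant is absolute.*

*(b) Under rETH, for none of these three constants is there an algorithm that returns a $K_n$-estimate for all large $n$.*

*(c) Under rETH, there is no algorithm that, for all large $n$ and all inputs with $F(x_0)=0$, returns a radius $\rho\ge1/(K_n\gamma)$ such that $x_0$ is the only zero of $F$ in $U(x_0,\rho)$. The same holds if the requirement is that Newton's method converge to $x_0$ from every point of $U(x_0,\rho)$. Here $\rho=\infty$ is allowed.*

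*Proof.* (a) Apply Theorem 2.4 with $K=6\sqrt{n/\log n}$ and $\delta=1/4$, so that $J=O(n)$. As the degree bound $d$ we may take the input length.

Only finite precision is needed. Let $\xi'$ be a rational vector with $\|\xi'\|\le1$ and $\|\xi'-\xi\|\le K^{-d}/(2d)$. Then

$$\|B_k(\xi')-B_k(\xi)\|\le k\gamma^k\|\xi'-\xi\|\le\tfrac12(\gamma/K)^k .$$

Hence $g(\xi)\ge\gamma/K$ implies $g(\xi')\ge\gamma/(2K)$, and always $g(\xi')\le\gamma$. Such approximations of uniform unit vectors can be sampled in polynomial time with negligible failure probability. The matrices $B_k(\xi')$ are computed exactly by expanding the formulas along a line, and their entries have polynomial bit length. Finally, $g(\xi')$ is computed within a factor $2$. These steps change only the constant, and Lemma 2.1 covers $\gamma_W$ and $\gamma_0$.

(b) Given $\Phi$, construct $f$ by Lemma 3.3 and consider $F_f$ at $x_0=0$. Put $a_N=32\sqrt{2\ell}$ and $b_N=\frac14\sqrt{n/q}$. By Lemma 2.3, with probability $1-o(1)$ we have $\gamma\ge b_N$ if $\Phi$ is satisfiable and $\gamma\le a_N$ if it is not. Since

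$$\sqrt{q\ell}=O\big(N^{5/6}\sqrt{\log N}\big)=o\big((\log n)^9\big),$$

we have $K_na_N=o(b_N)$.

A $K_n$-estimate of any of the three constants yields a $4K_n$-estimate of $\gamma$, and so separates the two cases. The input has length $2^{o(N)}$. After a constant number of repetitions we would decide the satisfiability of $\Phi$ with bounded error in time $2^{o(N)}$, contrary to rETH.

(c) Use the same operators. In the unsatisfiable case $\rho\ge1/(K_na_N)$. In the satisfiable case the second zero from Lemma 2.3 forces $\rho\le1/b_N$. This holds for either requirement, since Newton's method is stationary or undefined at that zero. Again the two cases are separated. □

**Remark 3.5.** (a) By part (a) and the local theorem quoted in Section 1, a radius of order $\sqrt{(\log n)/n}\,/\gamma$ can be found in randomized polynomial time. Thus part (c) is also sharp up to logarithms.

(b) Since $N\le(\log n)^{10}$, the hard operators have degree at most $n(\log n)^{10}$ and formulas of length at most $2^{(\log n)^{10}}$.

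(c) Parts (b) and (c) also hold on Euclidean $\mathbb R^n$, with the constants defined by real vectors. Passing to real vectors does not increase $\gamma$, and $\gamma_0\le\gamma_W\le\gamma$ remains true. In the satisfiable case, Lemma 3.3(a) gives a second real zero within distance $1/b_N$. Condition (1.4) makes $F$ injective on $U(x_0,1/((2+\sqrt2)\gamma_0))$, so $\gamma_0\ge b_N/(2+\sqrt2)$.

(d) They hold for the maximum norm as well, with $(\log n)^{14}$ in place of $(\log n)^9$. In the unsatisfiable case, polarization and $\|x\|\le\sqrt n\|x\|_\infty$ give $\gamma\le e\,a_N\sqrt n$. In the satisfiable case, (3.6) and $\|z\|_\infty\le q$ give a second zero within distance $2q/n$. The resulting gap has order $\sqrt n/(q\sqrt\ell)$, and $q\sqrt\ell=o((\log n)^{14})$.

A simpler product gives a weaker conclusion under the usual hypothesis $\mathrm P\ne\mathrm{NP}$.

**Proposition 3.6.** *For every constant $K$, computing a $K$-estimate of $\gamma$, $\gamma_W$ or $\gamma_0$ is NP-hard, even for formulas of length polynomial in $n$.*

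*Proof.* Fix $0<\tau<1$. We use the following consequence of the PCP and parallel repetition theorems [3, Chapter 22]. For some finite alphabet $\Sigma$, given binary constraints on the edges of a regular graph, it is NP-hard to distinguish whether all constraints can be satisfied or at most a fraction $\tau^4/2$ of them.

Let the graph have $m$ vertices, and let $k$ be even with $2^k\ge|\Sigma|$. Put

$$f(x)=\prod_{\text{edges }yz}\ \sum_{(a,b)\text{ accepted on }yz}(x_{y,a}x_{z,b})^k,$$

and let $D$ be its degree. The normalized indicator vector of a satisfying assignment gives $\|f\|^{1/D}\ge m^{-1/2}$.

In the other case, let $x$ be a unit vector and let $\rho_y$ be the norm of the block $(x_{y,a})_a$. Fewer than $\tau^{-2}$ labels $a$ satisfy $|x_{y,a}|>\tau\rho_y$. Choosing among these labels at random shows that at most half of the edges accept a pair of them. The factor of each remaining edge has modulus at most $(4\tau\rho_y\rho_z)^k$, and every factor has modulus at most $(4\rho_y\rho_z)^k$. Regularity and the arithmetic–geometric mean inequality give $\|f\|^{1/D}\le2\tau^{1/4}m^{-1/2}$.

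Take $\tau$ small and apply Lemmas 2.1 and 2.3. Adding unused variables makes the length polynomial in $n$. □

We end the section with a positive consequence. The loss of $\sqrt n$ concerns the constants and the balls at a given point. For certifying a single Newton sequence, a few preliminary steps remove it. The idea of postponing the test in this way also appears in [2, Theorem 2.13].

**Theorem 3.7.** *Let $F$ have degree at most $d$, let $0<\delta<1$, and let $m$ be the least integer with $2^{2^m}\ge54\sqrt n$. There is a randomized test, using at most $m+d\lceil5\log(1/\delta)\rceil$ evaluations, with the following properties. It always accepts if $\alpha\le0.15$. If Newton's method from $x_0$ does not converge to a zero, it accepts with probability at most $\delta$.*

*Proof.* Perform $m$ Newton steps, and reject if $F'$ is singular at one of $x_1,\dots,x_m$. Let $\beta',\gamma'$ be the constants (1.2) at $x_m$. Compute $\Gamma$ at $x_m$ by Theorem 2.4 with $K=6\sqrt n$, and accept if $\beta'\Gamma\le0.15$.

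If the method does not converge to a zero, then $\beta'\gamma'>0.15$ by Theorem 1.1. Acceptance then requires $\Gamma<\gamma'$, which has probability at most $\delta$.

Suppose that $\alpha\le0.15$; the case $\gamma=0$ is trivial. Theorem 1.1 gives $\beta'\le2^{1-2^m}\beta$ and $u:=\gamma\|x_m-x_0\|\le1/5$. For $u<1-1/\sqrt2$ one has $\gamma'\le\gamma/((1-u)(1-4u+2u^2))$ [8, Chapter 8], so $\gamma'\le4.5\gamma$. Hence $\beta'\Gamma\le54\sqrt n\,2^{-2^m}\alpha\le0.15$. □

## 4. Numerical example

The following example shows how slowly further sampling improves the estimate.

**Example 4.1.** Let $v$ be a unit vector, let $b\in\mathbb C^n$ and $k\ge1$, and consider

$$F(x)=x-b+\langle x,v\rangle^{k+1}v,\qquad x_0=0 .$$

Then $\beta=\|b\|$, $\gamma=1$ and $g(\xi)=|\langle\xi,v\rangle|$. For $J$ random directions,

$$\Pr\Big(\max_jg(\xi_j)\le\theta\Big)=\big(1-(1-\theta^2)^{n-1}\big)^J .$$

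The median of the loss $\gamma/\max_jg(\xi_j)$ is therefore $\big(1-(1-2^{-1/J})^{1/(n-1)}\big)^{-1/2}$.

**Table 1.** Median loss in Example 4.1.

| $n$ | $J=1$ | $J=10^3$ | $J=10^6$ |
|---|---|---|---|
| $10^2+1$ | 12.0 | 3.78 | 2.75 |
| $10^4+1$ | 120 | 37.1 | 26.6 |
| $10^6+1$ | 1201 | 371 | 266 |

A million directions improve on a single direction by a factor smaller than five. By contrast, Theorem 3.7 needs only $m=4$ preliminary Newton steps in each of the three dimensions, and it then accepts whenever $\|b\|\le0.15$.

**Conclusions.** For complex polynomial operators in the Euclidean norm, the constants of Smale, of Wang and of the center condition are equally hard to estimate, up to an absolute factor in accuracy. Sampling the center condition gives the best accuracy available at polynomial cost, up to logarithmic factors. This holds unconditionally for evaluations of operators of degree at most $n$, and under rETH for formulas of unrestricted degree. The best polynomial-time factor for operators of fixed degree is not determined here.
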